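# Flow Sampling with Simultaneous Flows: The Price of Not Knowing the Cross Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In per-flow sampling, every flow of a software-defined IoT network samples one device on its path in each slot, guided by counters that it shares with the flows crossing it. The existing analysis treats those other flows as independent Bernoulli noise. This paper asks what happens when they run the same policy in the same slots. A policy is judged by the worst-case ratio of its weighted average age (counter plus one) to that of optimal joint sampling, over networks whose paths have at most $M$ devices. We prove three things.

1. The second-order index policy and the Whittle index policy have unbounded ratio, already for $M=2$.
2. Among stationary policies that see only the accuracies and counters on their own path, the best ratio is $(\frac12+o(1))\ln M/\ln\ln M$ when arbitrary exogenous resets are allowed. A randomized form of the second-order index attains it for all accuracies. For Bernoulli exogenous resets and symmetric policies, the order is the same and the constant lies between $1/4$ and $1/2$.
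3. Under Bernoulli exogenous resets, flows that know the true rates of their cross traffic achieve ratio at most $9/4$.

## I. Introduction

A software-defined IoT network can be monitored one flow at a time. In each slot, one device on the path of each flow is queried for statistics. Some devices give more accurate statistics than others, and the queries should be spread among the devices.

Shao, Liew, Chen and Du [1] cast this problem, for a single flow, as a Markov decision process. Device $i$ has an accuracy $\varphi_i$ and a counter $n_i$ of the slots since it was last sampled, and the cost is $\sum_i\varphi_in_i$. The rest of the network enters as cross traffic, which resets $n_i$ with probability $p_i$ in each slot. They derive the Whittle index and, by letting $p_i\to0$, the second-order index $\varphi_i(n_i+1)(n_i+2)/2$. The two perform almost equally in their simulations, which suggests that a flow has no need to know $p_i$.

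In a deployed network, however, the cross traffic is produced by flows that read the same counters and apply the same rule. A device that attracts one flow attracts the others at the same moment, and all but one of their samples are wasted. The test of the Bernoulli assumption in [1] examines the distribution of inter-sampling times, which does not measure this dependence. This paper asks how close per-flow sampling can come to joint sampling when all flows decide simultaneously, and whether knowing $p_i$ then matters. Write

$$\Lambda(M)=\frac{\ln M}{\ln\ln M}.$$

**Lower bounds.** A flow cannot tell a device that only it can sample from a device that many other flows will sample anyway. We build networks in which this ambiguity costs every stationary policy ignorant of the cross traffic a factor $(\frac12-o(1))\Lambda(M)$. These networks have a periodic exogenous reset. For policies that treat identical devices alike, the bound is $(\frac14-o(1))\Lambda(M)$ under Bernoulli resets, and $\Omega(\sqrt{\Lambda(M)})$ with no exogenous resets at all.

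**State-independent policies.** Without knowledge of the cross traffic, these policies lose a factor of at least $M$. With it, and under Bernoulli exogenous resets, the weighted-probability policy of [1] is within $9/4$ of the joint optimum on every topology.

**Index policies.** The two index policies of [1] can be arbitrarily worse than uniform sampling. We replace them by a *soft index policy*, which samples a device with a probability exponential in the time its second-order index has spent above a threshold. Its ratio is at most $(\frac12+o(1))\Lambda(M)$ for every topology, all accuracies and arbitrary exogenous resets. This matches the lower bound, including the constant.

The cost in [1] is a weighted age of information. For a single scheduler, constant-factor guarantees for this cost go back to Kadota et al. [2]. Fresh-CSMA [3] is a distributed scheme that also uses exponential weights. There the sources share one channel, carrier sensing selects a winner, and the base is taken large in order to imitate the max-weight rule. Here nothing arbitrates between flows, and the base must stay small. Herding on shared information is familiar from load balancing [4].

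The closest results in technique concern distributed matching. Dobzinski, Nisan and Oren [5] obtain an $O(n^{1/(k+1)})$-approximate matching of $n$ bidders in $k$ rounds of random proposals. Their one-round lower bound hides a private item among shared ones. Kuhn, Moscibroda and Wattenhofer [6] prove that constant-factor matching in graphs of maximum degree $d$ needs $\Omega(\log d/\log\log d)$ rounds of local computation. Our hard networks iterate the hiding idea of [5], and our rate has the form of that in [6].

Those results are about computing one matching, with processors that remember earlier rounds. A sampling policy runs forever, remembers only the counters, and must serve devices of arbitrary weights at different frequencies. We know of no earlier guarantee for this setting. Our upper bound adapts the weighted majority potential [7] to rewards of many scales, a theme studied in [8].

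## II. Problem Formulation

### A. Simultaneous Flow Sampling

A network has finitely many devices and flows. Flow $f$ has a path $P_f$, an ordered list of at most $M$ distinct devices, and every device lies on some path. Device $i$ has an accuracy $\varphi_i>0$, the same for all flows. Only the ratios of the accuracies affect the cost ratios below. We write $\varphi_\Sigma=\sum_i\varphi_i$.

In each slot $t=0,1,\dots$, every flow samples one device on its path. Devices may also be reset by a *background* process, which represents all other queries and is independent of the flows' random choices. The background is *Bernoulli* if it resets device $i$ with a fixed probability $p_i$, independently over devices and slots.

**Definition 1 (Counters and cost).** The counters start at $n_i^0=0$. If device $i$ is sampled by some flow or reset by the background in slot $t$, we say it is *reset*, and $n_i^{t+1}=0$. Otherwise $n_i^{t+1}=n_i^t+1$. The *age* of the device is $n_i^t+1$. The total and average costs are

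$$C_T=\sum_{t<T}\sum_i\varphi_i(n_i^t+1),\qquad A=\limsup_{T\to\infty}\frac{\mathbb E\,C_T}{T}.$$

Thus $A$ is the cost of [1], summed over the network, plus the constant $\varphi_\Sigma$. The shift is needed to form ratios, because joint sampling can sometimes hold every counter at zero.

Let $A^*\ge\varphi_\Sigma$ be the infimum of $A$ over joint policies, which choose the samples of all flows together. All results hold whether or not a joint policy knows the background in advance.

### B. The Price of Per-Flow Sampling

**Definition 2 (Oblivious policy).** An oblivious policy maps the list $(\varphi_i,n_i^t)_{i\in P_f}$ to a distribution on the positions of the path. It may depend on $M$. In every slot, every flow draws from it with independent randomness. The policy is *symmetric* if devices with the same accuracy and counter always receive the same probability.

The uniform, largest-order-statistic and second-order index policies of [1] are oblivious.

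**Definition 3 (Price).** The price of a policy is the supremum of $A/A^*$ over networks with paths of at most $M$ devices. We consider three infima of the price:

- $R(M)$, over oblivious policies, with arbitrary background;
- $R_{\rm Ber}(M)$, over symmetric oblivious policies, with Bernoulli background;
- $R_0(M)$, over symmetric oblivious policies, with no background.

**Remark.** The slots are aligned, and the counters are updated at the end of each slot, as in the two-flow example of [1, Sec. II]. A controller that processes the flows one by one and updates the counters in between is a joint policy in our terminology. Flows that keep statistics beyond the counters are also outside Definition 2.

We will use the sample-path bound of [1], [2]. Divide the first $T$ slots of a device into *cycles*, the maximal runs in which its counter takes the values $0,1,\dots,\ell-1$. A cycle of length $\ell$ has total age $\ell(\ell+1)/2$. If the device is reset $N_i$ times, there are at most $N_i+1$ cycles. Convexity and Jensen's inequality therefore give

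$$\frac1T\sum_{t<T}\mathbb E[n_i^t+1]\ \ge\ \frac12\Big(\frac{T}{\mathbb E N_i+1}+1\Big).\tag{1}$$

## III. Lower Bounds

**Theorem 1 (Lower bounds on the price).** *As $M\to\infty$,*

1. $R(M)\ge(\frac12-o(1))\Lambda(M)$;
2. $R_{\rm Ber}(M)\ge(\frac14-o(1))\Lambda(M)$;
3. $R_0(M)=\Omega(\sqrt{\Lambda(M)})$.

*All three bounds hold with equal accuracies. In part 1, the background is a periodic reset of all devices.*

*Proof.* See Appendix A. ∎

The networks are trees. In parts 1 and 2, each flow starts at a private device in a leaf and passes through increasingly large groups of shared devices on its way to the root. Joint sampling serves the shared devices with a small fraction of the flows, and leaves the other flows on their private devices. An oblivious flow sees its private device among many shared ones with the same counter. The flows remove these look-alikes at a rate of about one level per slot, so the private device waits for a time equal to the depth of the tree.

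## IV. State-Independent Policies

A state-independent policy samples from a fixed distribution on each path.

**Proposition 2 (Oblivious state-independent policies).** *Every oblivious policy that ignores the counters has price at least $M$, even with equal accuracies and no background.*

*Proof.* On a path of $M$ devices of accuracy $1$, some position has probability at most $1/M$. Let $K\ge2(M-1)$ flows each have a private device in that position and share the other $M-1$ devices. Then $A\ge KM$. Jointly, two flows can alternate on each shared device, while every flow otherwise samples its private device. Hence $A^*\le K+2(M-1)$. Let $K\to\infty$. ∎

Knowledge of the cross traffic changes the picture. Let the background be Bernoulli, and let flow $f$ use the fixed distribution $w_f$, extended by zero outside $P_f$. The cross traffic that $f$ sees at device $i$ is then independent over slots, with rate

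$$p_{f,i}=1-(1-p_i)\prod_{f'\ne f}(1-w_{f',i}).$$

Call the profile $(w_f)$ *self-consistent* if each $w_f$ minimizes

$$\sum_{i\in P_f}\frac{\varphi_i}{(1-p_{f,i})w_{f,i}+p_{f,i}}.\tag{2}$$

In other words, every flow runs the weighted-probability policy of [1] with the true rates of its cross traffic.

**Proposition 3 (Self-consistent weighted-probability policy).** *With Bernoulli background, a self-consistent profile exists, and every such profile has $A\le\frac94A^*$.*

*Proof.* See Appendix B. ∎

## V. Index Policies

### A. Herding

The second-order and Whittle indices of [1] are

$$I_i(n)=\frac{\varphi_i}{2}(n+1)(n+2),\qquad c_i^*(n)=\frac{\varphi_i(1-p)}{p^2}\big[(1-p)^{n+2}+(n+2)p-1\big].$$

Here $p$ is the cross-traffic rate supplied for device $i$, and $c_i^*=I_i$ when $p=0$. An index policy samples the device with the largest index.

**Proposition 4 (Failure of the index policies).** *With $M=2$ and no background, the second-order index policy has infinite price. So does the Whittle index policy, even when it is supplied with the true long-run frequencies of the cross traffic.*

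*Proof.* Fix an integer $D\ge3$. Let $K$ flows share a hub of accuracy $K/2$, and give each flow a private device of accuracy $1$. If the flows take turns at the hub, the cost is $K/2+K+1$. Thus $A^*\le2K$.

For the second-order policy, take $K=D^2$. For the Whittle policy, take $K=D^3$, with $p=1-1/D$ at the hub and $p=0$ at the private devices. In both cases the index of the hub is $D^2/2$ at counter $0$, and larger at counter $1$. The index of a private device first exceeds $D^2/2$ at counter $D-1$.

Therefore all flows sample the hub for $D-1$ slots, then all sample their private devices, and this repeats. The supplied values of $p$ are the true frequencies. We get $A\ge K(D+1)/2$, so $A/A^*>D/4$. ∎

Uniform sampling has $A\le2\varphi_\Sigma\le 2A^*$ on these networks. Equal accuracies do not prevent herding either. If $M$ flows share one path of $M$ identical devices and break ties by position, they always choose the same device, and $A/A^*=(M+1)/2$.

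### B. The Soft Index Policy

Fix a base $b\ge e$ and put $g=1+\ln b\ge2$. Consider a flow whose path $P$ has $m\le M$ devices. For $k\in\mathbb Z$ define

$$d_{i,k}=\#\{z\in\{0,\dots,n_i-1\}: I_i(z)\ge g^k\},\qquad W_k=\sum_{i\in P}b^{d_{i,k}}.$$

Thus $d_{i,k}$ is the number of past slots, since its last reset, in which device $i$ had index at least $g^k$. It is a function of $\varphi_i$ and $n_i$. Both $d_{i,k}$ and $W_k$ are nonincreasing in $k$, and $W_k=m$ for large $k$. Let $x^{(k)}$ be the distribution

$$x_i^{(k)}=b^{d_{i,k}}/W_k.$$

**Definition 4 (Soft index policy).** Let $k^*$ be the largest $k$ with $W_k\ge e^2m$. The flow samples from

$$x=\tfrac12\big(x^{(k^*)}+x^{(k^*+1)}\big).$$

If there is no such $k$, put $k^*=k^*+1=-\infty$, with the conventions $d_{i,-\infty}=n_i$ and $g^{-\infty}=0$.

This policy is oblivious and symmetric. Put

$$\alpha=4e^2b(1+\ln b),\qquad \beta=\Big\lceil\frac{2+\ln M}{\ln b}\Big\rceil.$$

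Define the *delayed index* by $u_i(n)=I_i(n-\beta)$ for $n\ge\beta$, and $u_i(n)=0$ otherwise. Let $\sigma_i^t=1$ if device $i$ is not reset in slot $t$, and $\sigma_i^t=0$ if it is.

The analysis credits a flow for the probability that it places on devices which *survive* the slot. A device that is likely to survive is one on which few flows are colliding. The following lemma is deterministic and involves a single flow.

**Lemma 5 (Survivor inequality).** *For every sequence of resets and every $T$, the distributions $x^t$ of the soft index policy satisfy*

$$\sum_{t<T}\max_{i\in P}u_i(n_i^t)\ \le\ \alpha\sum_{t<T}\sum_{i\in P}x_i^t\,\sigma_i^t\,I_i(n_i^t).$$

*Proof.* See Appendix C. ∎

The reason is a dichotomy. If a fair share of the probability lands on survivors, the flow earns its credit. If not, the other flows have removed most of the weight $W_{k^*}$, and this cannot happen much more often than the weight is able to regrow.

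**Theorem 6 (Performance of the soft index policy).** *For every network with paths of at most $M$ devices, every background, every $b\ge e$ and every $\varepsilon\in(0,1]$,*

$$A\ \le\ (1+\varepsilon)^2\,\frac{\beta+1}{2}\,\varphi_\Sigma+\frac{20\alpha}{\varepsilon^3}\,A^*.$$

*Proof.* See Appendix D. ∎

With $b=e$ and $\varepsilon=1$, the bound reads

$$A\le O(1)\,A^*+2(\ln M+4)\,\varphi_\Sigma.$$

So, up to an absolute constant factor, simultaneous decisions add only $O(\log M)$ slots to the weighted mean age. A larger base trades the constant factor for a smaller additive term, and gives the main result.

**Theorem 7 (The price of per-flow sampling).** *As $M\to\infty$,*

$$R(M)=\Big(\frac12+o(1)\Big)\Lambda(M),\qquad \Big(\frac14-o(1)\Big)\Lambda(M)\le R_{\rm Ber}(M)\le\Big(\frac12+o(1)\Big)\Lambda(M).$$

*The soft index policy with $b=\ln M/(\ln\ln M)^3$ attains both upper bounds.*

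*Proof.* Apply Theorem 6 with $\varepsilon=(\ln\ln M)^{-1/4}$. Then $\beta=(1+o(1))\Lambda(M)$, and

$$\alpha\varepsilon^{-3}=O\big(\ln M/(\ln\ln M)^{5/4}\big)=o(\Lambda(M)).$$

Since $\varphi_\Sigma\le A^*$, the upper bounds follow. The lower bounds are Theorem 1. ∎

## VI. Conclusion

This paper studied per-flow sampling when the cross traffic consists of other flows acting in the same slots. Its contributions are as follows.

1. We showed that the index policies designed for independent cross traffic can herd, with unbounded loss.
2. We determined the asymptotically optimal price of stationary oblivious sampling under arbitrary background, and gave a policy that attains it.
3. We showed that, under Bernoulli background, knowing the cross-traffic rates lowers the price from $\Theta(\Lambda(M))$, for symmetric oblivious policies, to at most $9/4$.

Two gaps remain. The constant for $R_{\rm Ber}(M)$ lies between $1/4$ and $1/2$, and the order of $R_0(M)$ lies between $\sqrt{\Lambda(M)}$ and $\Lambda(M)$. The absolute constant in Theorem 6 is also large, and we have not tried to optimize it for short paths.

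## Appendix A: Lower Bounds on the Price

This appendix proves Theorem 1. All accuracies are $1$.

### A. The network

Fix integers $\kappa\ge40$, $L\ge1$ and $h\ge1$, and put $\Delta=h\kappa^2L$. Take the complete $\Delta$-ary tree with levels $0,\dots,L$, where the root is at level $0$. It has $F=\Delta^L$ leaves.

Each leaf holds one private device. Each node at level $j<L$ holds $hs_j$ shared devices, where

$$s_j=\kappa\Delta^{L-1-j}.$$

Each leaf has one flow, whose path consists of the devices of the leaf and of all its ancestors. A path has at most $1+2h\kappa\Delta^{L-1}\le\Delta^L$ devices.

A node at level $j<L$ is crossed by $\Delta^{L-j}$ flows and holds $\Delta^{L-j}/(\kappa L)$ devices. Hence the number of shared devices in any subtree is at most $1/\kappa$ times its number of leaves. Working upwards from the leaves, we can assign to each shared device two flows through it, with no flow assigned twice.

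Let these two flows alternate on the shared device, and let every flow otherwise sample its private device. In each slot at most $F/\kappa$ devices have age $2$, and the rest have age $1$. For every background, therefore,

$$A^*\le F(1+2/\kappa).\tag{3}$$

### B. Hiding a private device

Fix a leaf $v_L$ with ancestors $v_0,\dots,v_{L-1}$, and consider $L$ consecutive slots, numbered $c=0,\dots,L-1$. Let $S$ be a set of devices that contains the device of $v_L$ and at least $s_j$ devices of each $v_j$, $j<L$. Let $S_c$ be the set of its members not reset in slots $0,\dots,c-1$.

**Lemma 8.** *Suppose that in each slot $c$, conditionally on a history that includes all earlier samples and resets,*

1. *the choices of the flows and the background resets of the devices are all independent;*
2. *flow $f$ chooses each member of $S_c\cap P_f$ with probability at most $1/|S_c\cap P_f|$;*
3. *each background reset has probability at most $1/(\kappa L)$.*

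*Then the device of $v_L$ belongs to $S_L$ with probability at least $1-6/\kappa$.*

*Proof.* Put $s_L=1$, and mark exactly $s_j$ members of $S$ in each $v_j$. Call slot $c$ *good* if at least $s_c/2$ marked devices of $v_c$ belong to $S_c$. This is determined by the history.

Let $H_j$ count the samples and background resets that occur in good slots $c<j$ and hit a marked device of $v_j$ still in $S_c$. Each of the $\Delta^{L-j}$ flows through $v_j$ also crosses $v_c$. In a good slot, such a flow therefore hits one of these devices with probability at most $2s_j/s_c$.

So slot $c$ contributes to $H_j$ a sum of conditionally independent indicators, with conditional mean at most

$$s_j\Big(\frac{2\Delta^{L-j}}{s_c}+\frac1{\kappa L}\Big)=s_j\Big(\frac{2\Delta^{c+1-j}}{\kappa}+\frac1{\kappa L}\Big).$$

These bounds sum over $c<j$ to at most $5s_j/\kappa$. In particular, $\Pr(H_L\ge1)\le5/\kappa$.

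For $j<L$, conditioning slot by slot gives

$$\mathbb E\,e^{H_j}\le e^{5(e-1)s_j/\kappa}\le e^{s_j/4},$$

and hence $\Pr(H_j>s_j/2)\le e^{-s_j/4}$. The numbers $s_0,\dots,s_{L-1}$ are distinct multiples of $\kappa$, so

$$\sum_{j<L}e^{-s_j/4}\le2e^{-\kappa/4}\le1/\kappa.\tag{4}$$

Thus, with probability at least $1-6/\kappa$, we have $H_L=0$ and $H_j\le s_j/2$ for all $j<L$. On this event every slot is good. Indeed, slot $0$ is good, and if all slots before $j$ are good, then $v_j$ has lost at most $H_j$ marked devices by slot $j$. Since $H_L=0$, the private device survives. ∎

### C. Proof of part 1

Take $h=1$, and let the background reset all devices in slots $L-1,2L-1,\dots$. Order each path uniformly at random, independently across flows. Consider the first period, with $S$ the set of all devices. We ignore the background reset in its last slot, which does not affect the cost of the period.

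Let the history record the positions and devices chosen so far, together with the positions on every path of all devices sampled so far. The unsampled devices have identical accuracies and counters. Hence every ordering consistent with the history presents the same lists to the flows in all past slots and in the current one, and gives the history the same probability.

Conditionally on the history, the unsampled devices are therefore arranged uniformly in the remaining positions, independently across paths. A flow's choice of position depends only on the history and on its own randomness. So Lemma 8 applies.

Each private device thus has ages $1,\dots,L$ during the period with probability at least $1-6/\kappa$. Some fixed ordering of the paths makes the expected cost per slot of the period at least $F(1-6/\kappa)(L+1)/2$. For a fixed ordering, the periods are independent and identically distributed. By (3),

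$$A/A^*\ge(1-8/\kappa)L/2.$$

For large $M$, take $\kappa=\lceil\ln\ln M\rceil$ and the largest $L$ with $(\kappa^2L)^L\le M$. Then $L=(1+o(1))\Lambda(M)$, which proves part 1.

### D. Proof of part 2

Take $h=2\kappa L$ and a Bernoulli background with $p_i=1/(\kappa L)$. Fix a private device $i$ and a slot $t$, and let $S$ be the set of devices reset in slot $t$.

The number of background resets in the ancestor $v_j$ in that slot is binomial with mean $2s_j$. By the Chernoff bound, it is below $s_j$ with probability at most $e^{-s_j/4}$. These numbers are independent of the event $i\in S$. By (4), given $i\in S$, the set $S$ is as required by Lemma 8 with probability at least $1-1/\kappa$.

In slot $t+1+c$, all members of $S_c$ have counter $c$. Symmetry of the policy then gives the second hypothesis of the lemma. It follows that each reset of $i$ is followed by $L$ slots without a reset with probability at least $1-7/\kappa$.

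Resets followed by such a gap are at least $L+1$ slots apart, so

$$(1-7/\kappa)\,\mathbb EN_i\le \frac{T}{L+1}+1.$$

By (1) and (3), $A/A^*\ge(1-9/\kappa)L/2$. Take $\kappa$ as before and the largest $L$ with $(2\kappa^3L^2)^L\le M$. Then $L=(\frac12+o(1))\Lambda(M)$, which proves part 2.

### E. Proof of part 3

We use a different tree, with levels $0,\dots,L-1$ and branching number $\Delta=L^2+1$. A node at level $j$ holds $\Delta^{L-1-j}$ devices and is the origin of equally many flows. Their paths consist of all devices of the node and of its ancestors.

Put $N=\Delta^{L-1}$. There are $LN$ devices and $LN$ flows, and a path has at most $2N\le\Delta^L$ devices. Each flow can be matched to a device of its own node, so $A^*=LN$.

Fix a state and a counter value $c$. Call a node *dense* if at least a fraction $1/L$ of its devices have counter $c$. Every device with counter $c$ lies in one of the following three places.

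- **In a node that is not dense.** There are at most $N$ such devices.
- **In a dense node with no dense proper ancestor.** These nodes have disjoint subtrees, and each holds as many devices as its subtree has leaves. So there are at most $N$ such devices.
- **Strictly below a dense node.** Suppose $v$ is the highest dense node on a path, and that it holds $|v|$ devices. The path has at least $|v|/L$ devices with counter $c$, and at most $|v|/L^2$ devices below $v$. By symmetry, the flow samples a device of this third kind with probability at most $1/L$. The expected number of such samples over all flows is at most $N$.

Hence at most $3N$ devices with counter $c$ are reset in a slot, in expectation.

Pass to a subsequence of horizons along which, for every $c$, the time-averaged expected fraction of devices with counter $c$ converges to some $\pi_c$. Then $\pi_{c+1}\ge\pi_c-3/L$, and so

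$$1\ge\sum_{c\ge0}(\pi_0-3c/L)^+\ge\pi_0^2L/6.$$

The mean reset rate per device is $\pi_0\le\sqrt{6/L}$. By (1) and convexity, $A/A^*\ge\sqrt{L/24}$. The largest $L$ with $(L^2+1)^L\le M$ is $(\frac12+o(1))\Lambda(M)$, which proves part 3. ∎

## Appendix B: Performance of the Weighted-Probability Policy

This appendix proves Proposition 3 by a smoothness argument in the sense of [9].

Device $i$ is reset independently in each slot with probability

$$r_i=1-(1-p_i)\prod_f(1-w_{f,i}),$$

so $A=\sum_i\varphi_i/r_i$. This function of the profile is lower semicontinuous on a compact set, and it is finite at the uniform profile. It therefore has a minimizer. The terms that depend on $w_f$ are those of (2), so the minimizer is self-consistent.

Now take any self-consistent profile. All $r_i$ are positive, since each flow can make (2) finite. Take also any joint policy of finite cost $A'$. Along a subsequence of horizons, the expected frequencies with which it makes $f$ sample $i$ converge to some $w'_{f,i}$. Put

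$$\rho_i=\min\Big\{1,\ p_i+\sum_fw'_{f,i}\Big\}.$$

By (1), every $\rho_i$ is positive and

$$A'\ge\frac12\sum_i\varphi_i\Big(\frac1{\rho_i}+1\Big).\tag{5}$$

The first-order optimality condition for (2), together with $1-p_{f,i}\ge1-r_i$, gives

$$\sum_iw_{f,i}\frac{\varphi_i(1-p_{f,i})}{r_i^2}\ \ge\ \sum_iw'_{f,i}\frac{\varphi_i(1-p_{f,i})}{r_i^2}\ \ge\ \sum_iw'_{f,i}\frac{\varphi_i(1-r_i)}{r_i^2}.$$

Moreover,

$$\sum_fw_{f,i}(1-p_{f,i})+p_i(1-r_i)\le r_i,$$

because the left side is at most the probability that exactly one of the flows and the background resets $i$.

Sum the optimality conditions over $f$, and put $a_i=1/r_i$. The last inequality then yields

$$A\ge\sum_i\varphi_i\rho_ia_i(a_i-1).$$

Consequently,

$$A\le 2A-\sum_i\varphi_i\rho_ia_i(a_i-1)=\sum_i\varphi_i\big[(2+\rho_i)a_i-\rho_ia_i^2\big]\le\sum_i\varphi_i\Big(\frac1{\rho_i}+1+\frac{\rho_i}4\Big).$$

For $\rho\le1$ we have $\rho/4\le(1/\rho+1)/8$. By (5), $A\le\frac94A'$. ∎

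## Appendix C: The Survivor Inequality

This appendix proves Lemma 5. Define the potential

$$\Psi=\sum_{k\in\mathbb Z}g^k\ln(W_k/m).$$

It is nonnegative, and it is zero at time $0$. It is finite, because $W_k=m$ for large $k$ and $W_k$ is constant for small $k$.

Consider one slot. We drop the time index, write $I_i=I_i(n_i)$, and use primes for the next slot. Put

$$Y_k=\sum_{i\in P:\ I_i\ge g^k}\sigma_i\,b^{d_{i,k}},\qquad G_k=\sum_{i\in P}x_i^{(k)}\sigma_iI_i.$$

A surviving device with $I_i\ge g^k$ has $d'_{i,k}=d_{i,k}+1$. Every other device has $d'_{i,k}=0$, since either it is reset or its index has not yet reached $g^k$. Hence

$$W_k'\le m+bY_k\le W_k+bY_k,\qquad W'_k\le bW_k.\tag{6}$$

We bound the change of $\Psi$ in three ranges of $k$. If $k^*=-\infty$, only the third range is present.

**Levels $k<k^*$.** By (6), their total contribution is at most

$$\sum_{k<k^*}g^k\ln b=\frac{g^{k^*}\ln b}{g-1}=g^{k^*}.$$

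**Level $k=k^*$.** Since $W_k\ge e^2m$, (6) gives

$$\ln\frac{W'_k}{W_k}\le\ln\Big(e^{-2}+\frac{bY_k}{W_k}\Big)\le-2+\frac{e^2bY_k}{W_k}.$$

Also $g^kY_k/W_k\le G_k$. So this level contributes at most $-2g^{k^*}+e^2b\,G_{k^*}$.

**Levels $k>k^*$.** By (6), $\ln(W_k'/W_k)\le bY_k/m$. We have $d_{i,k}\le d_{i,k^*+1}$, and $\sum_{k:\,g^k\le I_i}g^k\le2I_i$ because $g\ge2$. These levels therefore contribute at most

$$\frac{2b}{m}\sum_i\sigma_i\,b^{d_{i,k^*+1}}I_i=\frac{2b\,W_{k^*+1}}{m}\,G_{k^*+1}\le2e^2b\,G_{k^*+1}.$$

The last step uses $W_{k^*+1}<e^2m$.

Adding the three ranges and using $x=\frac12(x^{(k^*)}+x^{(k^*+1)})$, we obtain

$$g^{k^*}\le\Psi-\Psi'+4e^2b\sum_ix_i\sigma_iI_i.\tag{7}$$

Finally, suppose $u_i(n_i)\ge g^k$ for some $i$ and $k$. Then $I_i(z)\ge g^k$ for $z=n_i-\beta,\dots,n_i-1$. Hence $W_k\ge b^\beta\ge e^2m$, and so $k\le k^*$. This shows that

$$\max_iu_i(n_i)\le g\cdot g^{k^*}.$$

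Multiply (7) by $g$ and sum over $t<T$. The potential starts at zero and stays nonnegative, and $4e^2bg=\alpha$. The lemma follows. ∎

## Appendix D: Performance of the Soft Index Policy

This appendix proves Theorem 6. Run an arbitrary joint policy alongside the soft index policy, on the same background. Let $C'_T$ be its total cost, and let $j(f,t)$ be the device that it makes flow $f$ sample in slot $t$. Counters and cycles refer to the soft index policy unless stated otherwise. Define

$$X=\sum_{t<T}\sum_fu_{j(f,t)}\big(n^t_{j(f,t)}\big).$$

**Step 1: $\mathbb EX\le\alpha\,\mathbb EC_T$.** Let $x^t_{f,i}$ be the probability with which flow $f$ samples $i$, and put $y_i^t=\sum_fx_{f,i}^t$. Summing Lemma 5 over the flows gives

$$X\le\alpha\sum_{t<T}\sum_iy_i^t\sigma_i^tI_i(n_i^t).$$

Condition on the background and on the flows' choices before slot $t$. The flows choose independently, so device $i$ survives with a probability $q$ that satisfies

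$$q\le e^{-y_i^t}\le\frac1{1+y_i^t}.$$

Thus $y_i^tq\le1-q$, and

$$\mathbb EX\le\alpha\,\mathbb E\sum_{t<T}\sum_i(1-\sigma_i^t)I_i(n_i^t).$$

A reset at counter $\ell-1$ ends a cycle of cost $\varphi_i\ell(\ell+1)/2=I_i(\ell-1)$. So the last sum is at most $C_T$.

**Step 2: comparison within a cycle.** For a cycle of device $i$ with length $\ell$, put $\bar\ell=(\ell-\beta)^+$. Let $Q$ be the sum of $\varphi_i\bar\ell^2/2$ over all cycles of all devices. We claim that, for every $\lambda>0$,

$$Q\le\lambda X+(1+1/\lambda)C'_T.\tag{8}$$

The argument is a telescoping sum of the kind used for greedy load balancing [10]. Take a cycle with $\bar\ell\ge1$, and number its last $\bar\ell$ slots $1,\dots,\bar\ell$. In slot $z$ the counter is $\beta+z-1$, so the delayed index is at least $\varphi_iz^2/2$. The background does not reset $i$ in slots $1,\dots,\bar\ell-1$, since the cycle would then have ended.

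Let $z_1<\dots<z_r$ be the slots among $1,\dots,\bar\ell-1$ in which the joint policy samples $i$. Put $z_0=0$, $z_{r+1}=\bar\ell$ and $\delta_a=z_{a+1}-z_a$. These samples contribute at least $\varphi_i\sum_{a=1}^rz_a^2/2$ to $X$.

In a slot $z\in(z_a,z_{a+1}]$, the age of $i$ under the joint policy is at least $z-z_a$. These slots therefore contribute at least $\varphi_i\sum_{a=0}^r\delta_a^2/2$ to $C'_T$. Moreover,

$$\bar\ell^{\,2}=\sum_{a=0}^r(2z_a\delta_a+\delta_a^2)\le\lambda\sum_{a=1}^rz_a^2+\Big(1+\frac1\lambda\Big)\sum_{a=0}^r\delta_a^2.$$

Summing over the cycles proves (8).

**Step 3: the total cost.** For every $\ell\ge1$,

$$\ell(\ell+1)\le\Big(\sqrt{(\beta+1)\ell}+\bar\ell\Big)^2\le(1+\varepsilon)(\beta+1)\ell+\frac2\varepsilon\,\bar\ell^{\,2}.$$

The first inequality is immediate for $\ell\le\beta$. For $\ell>\beta$, the expression being squared is at least $\ell+1$. The second inequality uses $1+1/\varepsilon\le2/\varepsilon$. Summing over the cycles gives

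$$C_T\le(1+\varepsilon)\frac{\beta+1}2\,\varphi_\Sigma T+\frac2\varepsilon Q.$$

Apply (8) with $\lambda=\varepsilon^2/(4\alpha)$, take expectations, and use Step 1:

$$\Big(1-\frac\varepsilon2\Big)\mathbb EC_T\le(1+\varepsilon)\frac{\beta+1}2\,\varphi_\Sigma T+\frac{10\alpha}{\varepsilon^3}\,\mathbb EC'_T.$$

Now use $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$, divide by $T$, and let $T\to\infty$. Taking the infimum over joint policies completes the proof. ∎
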